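\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Fan{\mathcal{F}\mathit{an}}
\def\upsets#1{\mathrm{ss}(#1)}
\def\qo#1{\mathrm{qo}(#1)}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hgt}{ht}

\title{A de Jongh--Parikh theorem for set systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Akama defined the order type of a set system as the rank of the tree of a
learning game. For the upper-closed sets of a well quasi-ordering (WQO), this
ordinal is attained by a single chain, by a theorem of de Jongh and Parikh. We
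ask what can prevent the order type of a general set system from being attained
by a chain of intersections of its members. We prove that there is exactly one
obstruction: a finitely elastic set system and all its minors have such chains,
if and only if the disjoint union of the finite chains is not a minor. No
countability is assumed. In particular, a chain of full length exists whenever
the finite unions of members form a finitely elastic system, and it exists in
the Dedekind--MacNeille completion of every WQO. The underlying theorem contains
both the theorem of de Jongh and Parikh and a theorem of Zaguia on distributive
lattices. We also characterize the $\omega^2$-WQOs by chains that meet every
rank, and show that excluding infinite antichains of members does not suffice to
attain the order type.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{set system} over a set $T$ is a family $\L\subseteq P(T)$. Computational
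learning theory asks how long a teacher can go on refuting a learner whose
hypotheses are members of $\L$ containing the data presented so far. If this
cannot last forever, then $\L$ has \emph{finite
elasticity}~\cite{MSW}\cite{Wright}, and is called a \emph{finitely elastic set
system} (\textsc{fess} for short). Akama~\cite{Akama1}\cite{Akama2} assigned to
each \textsc{fess} an ordinal $\dim\L$, its \emph{order type}, which is the rank
of the tree of all plays. See Definition~\ref{def:dim}.

This extends the theory of \emph{well quasi-orderings} (\textsc{wqo}s for
short). For a quasi-ordering $\X$, let $\upsets{\X}$ be the system of its
upper-closed sets. It is an \textsc{fess} exactly when $\X$ is a \textsc{wqo},
and then $\dim\upsets{\X}$ is the rank of the tree of bad sequences of
$\X$~\cite{Akama1}. The basic theorem on this ordinal says that one linear order
can replace the whole tree.

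\begin{proposition}[de Jongh--Parikh \cite{dJP}; cf.~\cite{Akama1}]\label{prop:djp}
Every \textsc{wqo} $\X$ has a linearization of order type $\dim\upsets{\X}$, and
none of larger order type.
\end{proposition}

In \cite[Conjecture~1]{Akama2}, Akama asked for a notion of linearization that
would extend Proposition~\ref{prop:djp} to all set systems, and suggested chains
of unions of members. Unions can be too long: $\{\{0\},\{1\}\}$ has order type
$1$, while the chain $\{\{0\},\{0,1\}\}$ has order type $2$, and with more
singletons the gap is unbounded. Intersections behave much better. The system
\[
\L^\cap:=\Bigl\{\,\bigcap\M\;;\;\emptyset\ne\M\subseteq\L\Bigr\}\cup\{\emptyset\}
\]
always satisfies $\dim\L\le\dim\L^\cap\le\dim\L+1$ (Lemma~\ref{lem:dim}). So we
adopt the following definition.

\begin{definition}
A \emph{linearization} of an \textsc{fess} $\L$ is a subfamily of $\L^\cap$ that
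is linearly ordered by inclusion. We say $\L$ is \emph{linearizable}, if some
linearization has the largest conceivable order type, namely $\dim\L^\cap$.
\end{definition}

If $\Y$ is a linearization of a \textsc{wqo} $\X$, then $\upsets{\Y}$ is one of
$\upsets{\X}$, as required in \cite[Section~4]{Akama2}. A linearizable $\L$ also
has a linearization of order type exactly $\dim\L$. When $\L=\L^\cap$,
linearizability is precisely the equality that Akama asked about.

Not every \textsc{fess} is linearizable. The familiar example of finite chains
placed side by side gives the set system
\[
\Fan:=\bigl\{\,\{n\}\times\{0,\ldots,i\}\;;\; i\le n<\omega\,\bigr\},
\]
which has order type $\omega$ and only finite linearizations. Our question is:
\emph{what else can go wrong?} One might expect new obstructions at larger
ordinals, and especially at uncountable ones.

Earlier work on chains in well-founded orders gives linearizability in the
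following cases.

\medskip
(i) $\L=\upsets{\X}$ for a \textsc{wqo} $\X$. This is
Proposition~\ref{prop:djp}.

\medskip
(ii) $\L^\cap$ has no infinite antichain. This follows from Wolk's
theorem~\cite{Wolk} that the height of a \textsc{wqo} is attained by a chain.
See \cite{MS}\cite{Schmidt} for more on heights, chains and antichains of
well-founded orders.

\medskip
(iii) $\L^\cap$ is a distributive lattice and $\dim\L$ is countable. By
Zaguia~\cite[Chapter~I, Theorem~III-1.1]{Zaguia}, the height of a well-founded
distributive lattice is attained by a chain if it is countable. We quote this
from \cite[Section~3]{GL}, which also mentions an extension by
K\v{r}\'{\i}\v{z} that we have not seen. Goubault-Larrecq and
Laboureix~\cite[Proposition~3.4]{GL} show that countability cannot be dropped.

\medskip
We prove that nothing else can go wrong, at any ordinal. Call a set system a
\emph{minor} of $\L$, if it is obtained from $\L^\cap$ by deleting points and
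members. Then \emph{all minors of an \textsc{fess} $\L$ are linearizable, if and
only if $\Fan$ is not a minor of $\L$} (Theorem~\ref{thm:main}). Behind this is
a theorem on families closed under intersections (Theorem~\ref{thm:chain}). It
assumes neither distributivity nor finiteness of antichains, and has (i), (ii)
and (iii) as special cases.

Although linearizations should not consist of unions, unions give a natural
sufficient condition for linearizability. Let $\L^{<\omega}$ be the class of
nonempty finite unions of members of $\L$, studied by Shinohara and
Arimura~\cite{SA}. If $\L^{<\omega}$ is an \textsc{fess}, then $\L$ is
linearizable (Theorem~\ref{thm:wqo}). Equivalently, Proposition~\ref{prop:djp}
extends from the family of all upper-closed sets of a \textsc{wqo} to
\emph{every} family of upper-closed sets.

The paper is organized as follows. Section~\ref{sec:prelim} collects facts on
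ranks and chains. Section~\ref{sec:main} proves the characterization. In
Section~\ref{sec:wqo}, we apply it to \textsc{wqo}s and lattices, show what
better quasi-orderings add, and examine set systems without infinite antichains.
The appendix recalls the definition of $\dim\L$ and compares it with
$\dim\L^\cap$.

\section{Ranks and chains of set systems}\label{sec:prelim}

\subsection{Ranks}
A set system $\A$ is \emph{Noetherian}, if it has no infinite strictly ascending
sequence. The \emph{rank} of $A\in\A$ is then
\[
\rk A:=\sup\{\rk B+1\;;\;A\subsetneq B\in\A\}.
\]
It is the least ordinal-valued function that strictly decreases when the set
strictly increases. Every $\xi<\rk A$ is the rank of some member $B\supsetneq
A$. If $\A$ has a least member, we denote it by $\bot$, and call
$\hgt\A:=\rk\bot$ the \emph{height} of $\A$. The next lemma is proved in the
appendix.

\begin{lemma}\label{lem:dim}
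A set system $\L$ is an \textsc{fess} if and only if $\L^\cap$ is Noetherian. In
that case:
\begin{enumerate}
\item $\dim\L^\cap=\hgt\L^\cap$;
\item for a linearization $\C$, $\dim\C$ is the order type of
 $(\C\setminus\{\emptyset\},\supseteq)$; and
\item $\dim\L\le\dim\L^\cap\le\dim\L+1$.
\end{enumerate}
\end{lemma}

\begin{definition}
A \emph{chain of length $\alpha$} in $\A$ is a strictly decreasing sequence
$(A_\xi)_{\xi\le\alpha}$ of members of $\A$. It is a chain \emph{on} a set $S$,
if $A_\xi\setminus A_{\xi+1}$ meets $S$ for every $\xi<\alpha$. We then also say
that $S$ \emph{carries} the chain.
\end{definition}

The last member of a chain of length $\alpha$ has rank at least $\alpha$. By
Lemma~\ref{lem:dim}, $\L$ is linearizable if and only if $\L^\cap$ has a chain
of length $\hgt\L^\cap$. We will use two evident facts. An initial part of a
chain on $S$ is a chain on $S$. If $\A$ is closed under binary intersections and
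$S\subseteq A\in\A$, then intersecting the members of a chain on $S$ with $A$
gives a chain on $S$ of the same length.

Let $\oplus$ be the natural sum of ordinals. It is strictly monotone, and the
ordinals below $\omega^\gamma$ are closed under it.

\begin{lemma}\label{lem:split}
A chain of length $\alpha$ on $S_1\cup S_2$ has subchains on $S_1$ and on $S_2$
whose lengths $\alpha_1,\alpha_2$ satisfy $\alpha\le\alpha_1\oplus\alpha_2$.
\end{lemma}
\begin{proof}
Let $I_i$ be the set of $\xi<\alpha$ such that $A_\xi\setminus A_{\xi+1}$ meets
$S_i$. The sets $A_\xi$ $(\xi\in I_i)$, followed by $A_\alpha$, form a chain on
$S_i$ whose length is the order type of $I_i$. By \cite{Carruth}, the order type
of a union of two sets of ordinals is at most the natural sum of their order
types.
\end{proof}

\subsection{Noetherian closure systems}
By a \emph{closure system}, we mean a nonempty set system that contains the
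intersection of each of its nonempty subfamilies. For example, $\L^\cap$ is one.
The \emph{trace} of $\A$ on a set $S$ is $\A|S:=\{A\cap S\;;\;A\in\A\}$. The
following are standard consequences of the ascending chain condition.

\begin{lemma}\label{lem:noeth}
Let $\A$ be a Noetherian closure system.
\begin{enumerate}
\item\label{lift} For any set $S$, there is an order-embedding
 $B\mapsto\overline B$ of $\A|S$ into $\A$ with $\overline B\cap S=B$. So $\A|S$
 is a Noetherian closure system of height at most $\hgt\A$. For $X\subseteq S$,
 its chains on $X$ are exactly the traces of the chains of $\A$ on $X$.
\item\label{conv} Every infinite sequence in $\A$ has an infinite subsequence
 such that each point belongs to all of its terms or to only finitely many.
\item\label{fin} Let $\mathcal V$ be a collection of finite sets, and $\K$ the
 family of members of $\A$ that meet every $V\in\mathcal V$. Then there is a
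 finite $\G\subseteq\K$ such that every member of $\K$ includes a member of
 $\G$.
\end{enumerate}
\end{lemma}
\begin{proof}
\eqref{lift} Let $\overline B$ be the least member of $\A$ that includes $B$.

\eqref{conv} Choose an infinite subsequence whose intersection is maximal.

\eqref{fin} We prove the assertion for $\K_A:=\{B\in\K\;;\;B\supseteq A\}$, by
induction on the rank of $A\in\A$. If $A\in\K$, take $\{A\}$. Otherwise $A$ is
disjoint from some $V\in\mathcal V$. For each $v\in V$ such that some member
includes $A\cup\{v\}$, let $A_v$ be the least such member. Then $\K_A$ is the
union of the finitely many $\K_{A_v}$, and $\rk A_v<\rk A$. Finally,
$\K=\K_\bot$.
\end{proof}

\section{Linearizability --- the fan as the only obstruction}\label{sec:main}

\begin{definition}
A \emph{minor} of a set system $\L$ is a set system that is, up to a renaming of
points, a subfamily of $\L^\cap|S$ for some set $S$.
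\end{definition}

Every set system is a minor of itself. If $\M\subseteq\L^\cap|S$, then
$\M^\cap\subseteq\L^\cap|S$. So a minor of an \textsc{fess} is an \textsc{fess},
by Lemmas~\ref{lem:dim} and \ref{lem:noeth}~\eqref{lift}.

\begin{definition}
A set system $\A$ is \emph{slender}, if there is no sequence $(A_n)_{n<\omega}$
in $\A$ such that, for every $n$, the set $A_n\setminus\bigcup_{m<n}A_m$ carries
a chain of $\A$ of length $n+1$.
\end{definition}

If the finite unions of members of $\A$ form a Noetherian system, then these
differences are eventually empty, so $\A$ is slender. Slenderness passes to
subfamilies. For Noetherian closure systems it also passes to traces, by
Lemma~\ref{lem:noeth}~\eqref{lift}.

\begin{theorem}\label{thm:main}
For an \textsc{fess} $\L$, the following are equivalent:
\begin{enumerate}
\item\label{m1} Every minor of $\L$ is linearizable.
\item\label{m2} $\Fan$ is not a minor of $\L$.
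\item\label{m3} $\L^\cap$ is slender.
\end{enumerate}
\end{theorem}

The substance is the implication from \eqref{m3} to \eqref{m1}, which we prove
in a more general form.

\begin{theorem}\label{thm:chain}
Let $\A$ be a slender Noetherian set system over $T$ that has a least member and
is closed under binary intersections. Assume that $\A$ is a closure system, or
that $\hgt\A$ is countable. Then $\A$ has a chain of length $\hgt\A$.
\end{theorem}

In a \textsc{wqo}, one can pass to a minimal lower-closed set with a given
property. The next lemma is the substitute for this that slenderness provides.

\begin{lemma}\label{lem:local}
Let $\A$ be slender, and $\mathfrak S$ any nonempty collection of sets. There
are $S\in\mathfrak S$ and $n<\omega$ such that $S\setminus A\notin\mathfrak S$
whenever $A$ is the first member of a chain of length $n+1$ on $S$.
\end{lemma}
\begin{proof}
Suppose not, and take any $S_0\in\mathfrak S$. Given $S_n\in\mathfrak S$, choose
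a chain of length $n+1$ on $S_n$ whose first member $A_n$ satisfies
$S_{n+1}:=S_n\setminus A_n\in\mathfrak S$. This is a chain on $A_n\cap
S_n\subseteq A_n\setminus\bigcup_{m<n}A_m$. So $\A$ is not slender.
\end{proof}

When the height has uncountable cofinality, a chain built step by step may
collapse to $\bot$ at an early limit stage. We avoid this by first constructing
a chain that reaches arbitrarily high ranks, and filling its gaps afterwards.

\begin{lemma}\label{lem:cofinal}
Let $\A$ be a slender Noetherian closure system over $T$ whose height $\alpha$
has uncountable cofinality $\kappa$. Then $\A\setminus\{\bot\}$ contains a
weakly decreasing sequence $(B_\nu)_{\nu<\kappa}$ whose ranks are cofinal in
$\alpha$.
\end{lemma}
\begin{proof}
Fix an increasing sequence $(\delta_\nu)_{\nu<\kappa}$ cofinal in $\alpha$, and
put $\A_\nu:=\{A\in\A\;;\;\rk A\ge\delta_\nu\}$. Call $X\subseteq T$
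\emph{persistent}, if for all $\nu<\kappa$ and $k<\omega$ it carries a chain of
$\A_\nu$ of length $k$. The set $T$ is persistent, because a member of rank
$\delta_\nu+k$ is the end of such a chain. Apply Lemma~\ref{lem:local} to the
persistent sets, and obtain $S$ and $n$. For each $\nu$, let $A_\nu$ be the
first member of a chain of $\A_\nu$ of length $n+1$ on $S$. Then
\begin{equation}\label{eq:Anu}
\rk A_\nu\ge\delta_\nu,\qquad\text{and $S\setminus A_\nu$ is not persistent.}
\end{equation}
We will twice replace $(A_\nu)_{\nu<\kappa}$ by a cofinal subsequence. This
preserves \eqref{eq:Anu}.

Since $\kappa$ is regular and uncountable, we may assume that the same number
$k$ witnesses the non-persistence of every $S\setminus A_\nu$. For $\mu<\kappa$
put
\[
\K_\mu:=\{A\in\A\;;\;S\setminus A\text{ carries no chain of $\A_\mu$ of length
$k$}\},
\]
and let $\K:=\bigcup_{\mu<\kappa}\K_\mu$. The families $\K_\mu$ increase with
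$\mu$, and are closed under taking supersets in $\A$. Every $A_\nu$ belongs to
$\K$. But $\bot\notin\K$, because every chain on $S$ is a chain on
$S\setminus\bot$.

A chain of length $k$ on a set is a chain on a finite subset of it. Hence
$A\in\K_\mu$ if and only if $A$ meets every finite subset of $S$ that carries a
chain of $\A_\mu$ of length $k$. By Lemma~\ref{lem:noeth}~\eqref{fin}, there is
a finite $\G_\mu\subseteq\K_\mu$ such that each member of $\K_\mu$ includes a
member of $\G_\mu$. There are $r<\omega$ and an unbounded $J\subseteq\kappa$
such that $\G_\mu$ has exactly $r$ members $G_\mu^1,\ldots,G_\mu^r$ for each
$\mu\in J$.

Let $\mathcal U$ be an ultrafilter on $J$ that contains the nonempty final
segments of $J$. Each $A_\nu$ belongs to $\K_\mu$ for all large $\mu$. So there
is $i(\nu)\le r$ with
\[
\{\mu\in J\;;\;G_\mu^{i(\nu)}\subseteq A_\nu\}\in\mathcal U .
\]
We may assume that $i(\nu)$ has a constant value $i$. Then any finitely many of
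the $A_\nu$ include a common set $G^i_\mu$, so their intersection belongs to
$\K$.

Put $B_\nu:=\bigcap_{\eta\le\nu}A_\eta$. These sets decrease, and $\rk
B_\nu\ge\delta_\nu$. It remains to verify $B_\nu\ne\bot$. The sets $A_\eta$
$(\eta\le\nu)$ have fewer than $\kappa$ finite intersections, so all of these
belong to a single $\K_\mu$. Suppose no member of $\G_\mu$ is included in
$B_\nu$. For each $G\in\G_\mu$, choose $\eta\le\nu$ with $G\not\subseteq
A_\eta$. The intersection of the finitely many chosen sets belongs to $\K_\mu$
and includes no member of $\G_\mu$, a contradiction. Thus $B_\nu\in\K_\mu$, and
so $B_\nu\neq\bot$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
We use induction on $\alpha:=\hgt\A$, for all systems at once. As usual in the
theory of maximal order types~\cite{dJP}, we reduce to powers of $\omega$ and
use natural sums. The case $\alpha\le1$ is trivial.

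For $B\ne\bot$, the subfamily $\{A\in\A\;;\;A\supseteq B\}$ satisfies the
hypotheses and has height $\rk B<\alpha$. So the induction hypothesis gives:
\begin{equation}\label{eq:ih}
\text{every member $B\ne\bot$ is the end of a chain of length $\rk B$.}
\end{equation}

\emph{Case 1: $\alpha=\beta+\delta$ with $\beta,\delta<\alpha$.} The subfamily
$\A':=\{A\;;\;\rk A\ge\beta\}$ satisfies the hypotheses, since intersecting does
not lower ranks. Its rank function $\rk'$ satisfies $\rk A=\beta+\rk'A$, by
induction on $\rk A$. So $\A'$ has height $\delta$, and has a chain of length
$\delta$. The first member $B$ of this chain is not $\bot$, as $\delta>0$.
Putting the chain from \eqref{eq:ih} in front, we get a chain of length $\rk
B+\delta\ge\alpha$.

\medskip
In the remaining cases, $\alpha=\omega^\gamma$ with $\gamma\ge1$. It suffices to
find a linearly ordered subfamily of $\A\setminus\{\bot\}$ that contains chains
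of every length below $\alpha$. Indeed, such a subfamily is well-ordered by
$\supseteq$ in type at least $\alpha$, and we can append $\bot$.

Call a subset of $T$ \emph{long}, if it carries chains of every length below
$\alpha$. By \eqref{eq:ih}, $T$ is long. By Lemma~\ref{lem:split}, if a union of
two sets is long, then so is one of them. Lemma~\ref{lem:local} gives a long set
$S$ and $n<\omega$ such that
\begin{equation}\label{eq:thick}
\text{if $A$ begins a chain of length $n+1$ on $S$, then $S\setminus A$ is not
long.}
\end{equation}
Let $\kappa$ be the cofinality of $\alpha$, and $(\delta_i)_{i<\kappa}$ a
sequence cofinal in $\alpha$.

\medskip
\emph{Case 2: $\kappa=\omega$.} We construct $A_0\supseteq A_1\supseteq\cdots$,
each of which begins a chain of length $n+1$ on $S$, and hence is not $\bot$.
There is such an $A_0$ because $S$ is long. Given $A_i$, the set $S\cap A_i$ is
long by \eqref{eq:thick}. Take a chain $(C_\xi)_\xi$ of length $\delta_i+n+1$ on
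$S\cap A_i$. We may assume that its members are included in $A_i$. Put
$A_{i+1}:=C_{\delta_i}$. We have thus placed a chain of length $\delta_i$
between $A_i$ and $A_{i+1}$ for every $i$. The union of these chains is the
required subfamily.

\medskip
\emph{Case 3: $\kappa>\omega$.} Here $\A$ is a closure system. By
Lemma~\ref{lem:noeth}~\eqref{lift}, $\A|S$ is a slender Noetherian closure
system of height $\alpha$, it has the same long subsets of $S$, it satisfies
\eqref{eq:thick}, and its chains lift to $\A$. It also satisfies \eqref{eq:ih},
by the induction hypothesis. So we may replace $\A$ by $\A|S$ and assume $S=T$.

Take $(B_\nu)_{\nu<\kappa}$ from Lemma~\ref{lem:cofinal}. We claim that for any
$\nu<\kappa$ and $\delta<\alpha$, there is $\mu>\nu$ such that a chain of length
$\delta$ lies between $B_\nu$ and $B_\mu$. The ranks of the sequence are below
$\alpha$ and cofinal in $\alpha$, so $B_\nu$ begins a chain of length $n+1$. By
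\eqref{eq:thick}, there is $\varepsilon<\alpha$ such that all chains on
$T\setminus B_\nu$ have length less than $\varepsilon$. Choose $\mu>\nu$ with
$\rk B_\mu\ge\delta\oplus\varepsilon$. By \eqref{eq:ih}, $B_\mu$ is the end of a
chain of length $\rk B_\mu$. By Lemma~\ref{lem:split}, this chain has a subchain
of length at least $\delta$ on $B_\nu$. Intersecting its members with $B_\nu$
proves the claim.

Since $\kappa$ is regular, we can now choose an increasing sequence
$(\nu_i)_{i<\kappa}$ in $\kappa$ with a chain of length $\delta_i$ between
$B_{\nu_i}$ and $B_{\nu_{i+1}}$ for every $i$. The union of these chains is the
required subfamily.
\end{proof}

The last assumption of Theorem~\ref{thm:chain} cannot be omitted. The open sets
of a Noetherian topological space satisfy all the others, and they can have
uncountable height but only countable chains~\cite[Proposition~3.4]{GL}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
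\eqref{m1}$\Rightarrow$\eqref{m2} The system $\Fan^\cap=\Fan\cup\{\emptyset\}$
has height $\omega$ and only finite chains.

\eqref{m3}$\Rightarrow$\eqref{m1} If $\M\subseteq\L^\cap|S$, then $\M^\cap$ is a
subfamily of $\L^\cap|S$. Hence it is a slender Noetherian closure system, and
Theorem~\ref{thm:chain} applies.

\eqref{m2}$\Rightarrow$\eqref{m3} Suppose $(A_n)_n$ witnesses that $\L^\cap$ is
not slender. For each $n$, take a chain $(C_{n,i})_{i\le n+1}$ on
$A_n\setminus\bigcup_{m<n}A_m$ whose members are included in $A_n$. For $i\le
n$, choose $w_{n,i}\in C_{n,i}\setminus C_{n,i+1}$ outside $\bigcup_{m<n}A_m$,
and put $W_n:=\{w_{n,0},\ldots,w_{n,n}\}$. Then $A_m\cap W_n=\emptyset$ for
$m<n$.

By Lemma~\ref{lem:noeth}~\eqref{conv}, there is an infinite $N\subseteq\omega$
such that each point belongs to all or to only finitely many of the sets $A_n$
$(n\in N)$. For $m>\min N$, the finite set $W_m$ is disjoint from $A_{\min N}$,
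so it meets only finitely many of them. We can therefore choose $n_0<n_1<\cdots$
in $N$ such that $A_{n_k}\cap W_{n_l}=\emptyset$ whenever $k\ne l$. Note
$n_k\ge k$, and put
\[
S:=\{w_{n_k,i}\;;\;k<\omega,\ n_k-k\le i\le n_k\}.
\]
For these $k$ and $i$, we have $C_{n_k,i}\cap S=\{w_{n_k,j}\;;\;i\le j\le
n_k\}$. These sets form a copy of $\Fan$ in $\L^\cap|S$.
\end{proof}

\begin{example}\label{ex:L1}
Consider $\L_1=\{\{i\}\cup[j,\infty)\;;\;i,j\in\omega\}$ from
\cite[Example~2]{Akama2}, where intervals are taken in $\omega$. A member that
contains two points $a<b$ includes $[b,\infty)$. So $\L_1^\cap$ consists of
cofinite sets, which have finite rank, the singletons, which have rank $\omega$,
and $\emptyset$. It is slender, because a member with two points leaves only
finitely many points uncovered. Its height $\omega+1$ is attained by the sets
$\{0\}\cup[j,\infty)$ $(j\ge1)$, followed by $\{0\}$ and $\emptyset$. Since
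$(\L_1)^{<\omega}$ is not an \textsc{fess}~\cite{Akama2},
Theorem~\ref{thm:main} covers more than the sufficient condition of the next
section.
\end{example}

\section{Linearizations, unbounded unions and better elasticity}\label{sec:wqo}

Following \cite{Akama1}, let $\qo{\L}$ be the quasi-ordering on $\bigcup\L$ in
which $x\preceq y$ means that every member of $\L$ containing $x$ contains $y$.
Both $\L^\cap$ and $\L^{<\omega}$ are subfamilies of $\upsets{\qo{\L}}$. Also
$\qo{\upsets{\X}}=\X$.

\subsection{Well quasi-orderings}
The two halves of the following lemma are implicit in \cite[Lemma~6 and the
proof of Theorem~3]{Akama2}.

\begin{lemma}\label{lem:unions}
$\L^{<\omega}$ is an \textsc{fess} if and only if $\qo{\L}$ is a \textsc{wqo}.
\end{lemma}
\begin{proof}
If $\qo{\L}$ is a \textsc{wqo}, then $\L^{<\omega}$ is a subfamily of the
\textsc{fess} $\upsets{\qo{\L}}$. Conversely, let $t_i\not\preceq t_j$ for all
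$i<j<\omega$, and choose $L_{i,j}\in\L$ containing $t_i$ but not $t_j$. For
$j\ge1$, the set $\bigcup_{i<j}L_{i,j}$ contains $t_0,\ldots,t_{j-1}$ but not
$t_j$. So $\L^{<\omega}$ is not an \textsc{fess}.
\end{proof}

\begin{theorem}\label{thm:wqo}
A quasi-ordering $\X$ has no infinite antichain, if and only if every
\textsc{fess} $\L\subseteq\upsets{\X}$ is linearizable. In particular, if
$\L^{<\omega}$ is an \textsc{fess}, then $\L$ is linearizable.
\end{theorem}
\begin{proof}
Suppose an \textsc{fess} $\L\subseteq\upsets{\X}$ is not linearizable. By
Theorem~\ref{thm:main}, some $\L^\cap|S$ includes a copy of $\Fan$. This copy
contains infinitely many singletons, each of which is the trace of an
upper-closed set. Their points form an antichain of $\X$.

Conversely, identify a countably infinite antichain $W$ of $\X$ with
$\bigcup\Fan$. Let $U$ be the set of elements strictly above some element of
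$W$. For $F\subseteq W$, let $F^*$ consist of $U$ and the elements equivalent to
an element of $F$. Then $F^*$ is upper-closed, and $F\mapsto F^*$ is an
order-embedding that preserves intersections of nonempty families. So for
$\L:=\{F^*\;;\;F\in\Fan\}$, the chains of $\L^\cap$ are finite but of unbounded
length. Thus $\L$ is an \textsc{fess} and is not linearizable.

For the last assertion, take $\X=\qo{\L}$ and use Lemma~\ref{lem:unions}.
\end{proof}

We next translate Theorem~\ref{thm:chain} to lattices. A well-founded lattice
with a greatest element is complete.

\begin{corollary}\label{cor:lattice}
Let $\Lambda$ be a well-founded lattice with a greatest element of height
$\alpha$. Then $\Lambda$ has a linearly ordered subset of order type $\alpha+1$
in each of the following cases:
\begin{enumerate}
\item\label{c1} There is a \textsc{wqo} subset $Q\subseteq\Lambda$ such that
 every element of $\Lambda$ is a meet of elements of $Q$. This holds for the
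 Dedekind--MacNeille completion of any \textsc{wqo}.
\item\label{c2} \emph{(Zaguia)} $\Lambda$ is distributive and $\alpha$ is
 countable.
\end{enumerate}
\end{corollary}
\begin{proof}
\eqref{c1} The map $a\mapsto\{q\in Q\;;\;a\le q\}$ is an order-reversing
embedding that turns arbitrary joins into intersections. Its image is a
Noetherian closure system of height $\alpha$. It is slender, because the finite
unions of its members belong to the Noetherian system $\upsets{Q}$.

\eqref{c2} Send $a$ to the set of prime ideals containing $a$. This
order-reversing embedding turns binary joins into intersections and binary meets
into unions. Its image is Noetherian and closed under finite unions, hence
slender.

In both cases Theorem~\ref{thm:chain} applies.
\end{proof}

\subsection{Graded linearizations}
A set system $\L$ is a \emph{better elastic set system} (\textsc{bess}), if
$\qo{\L}$ is a better quasi-ordering~\cite{Akama2}. Every better quasi-ordering
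is an $\omega^2$-\textsc{wqo}, and every $\omega^2$-\textsc{wqo} is a
\textsc{wqo}. We need only the following description of the middle class.

\begin{proposition}[\cite{Jancar}, {\cite[Corollary~12]{Marcone}}]\label{prop:marcone}
A quasi-ordering $\X$ is an $\omega^2$-\textsc{wqo}, if and only if
$(\upsets{\X},\supseteq)$ is a \textsc{wqo}.
\end{proposition}

Theorem~3 of \cite{Akama2} states that $\L^{<\omega}$ is an \textsc{fess}
exactly when $\qo{\L}$ is an $\omega^2$-\textsc{wqo}. This condition is in fact
not necessary: Rado's \textsc{wqo} $\X$~\cite{Rado} is not an
$\omega^2$-\textsc{wqo}, but $\upsets{\X}$ is an \textsc{fess} closed under
unions. We show that the condition governs a stronger form of linearizability.

\begin{definition}
A linearization of an \textsc{fess} $\L$ is \emph{graded}, if for every
$\xi<\dim\L^\cap$ it has a member whose rank in $\L^\cap$ is $\xi$. As in
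\cite{Akama2}, a set system has \textsc{nia} if it has no infinite antichain
under inclusion.
\end{definition}

\begin{theorem}\label{thm:graded}
Let $\qo{\L}$ be a \textsc{wqo}. Then every minor of $\L$ has a graded
linearization, if and only if $\L^\cap$ has \textsc{nia}.
\end{theorem}
\begin{proof}
The if-part is the compactness argument behind Wolk's theorem~\cite{Wolk}. For a
minor $\M$, the system $\M^\cap$ has \textsc{nia} by
Lemma~\ref{lem:noeth}~\eqref{lift}. So for each $\xi<\hgt\M^\cap$, the members
of rank $\xi$ form a nonempty finite set. Any finitely many of these sets are
met by a single chain. By Tychonoff's theorem, so are all of them.

For the converse, let $(A_n)_n$ be an infinite antichain of $\L^\cap$. By
Lemma~\ref{lem:noeth}~\eqref{conv}, we may assume that all its infinite
subsequences have the same intersection $K$. For $m<n$, choose $x_{m,n}\in
A_n\setminus A_m$. We apply Ramsey's theorem in the manner of \cite{Rado}. After
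passing to a subsequence, each of the relations
\[
x_{m,n}\preceq x_{m,p}\quad(m<n<p),\qquad\qquad
x_{l,m}\preceq x_{n,p}\quad(l<m<n<p)
\]
holds always or never. The alternative ``never'' would make $(x_{0,n})_{n>0}$ or
$(x_{2n,2n+1})_n$ a bad sequence. So both relations always hold.

Let $0<n<p$. The sets $A_m$ are upper-closed. Hence $x_{n,p}$ belongs to $A_m$
for $n<m\le p$ because $x_{n,m}\preceq x_{n,p}$, and for $0<m<n$ because
$x_{0,m}\preceq x_{n,p}$. It does not belong to $A_n$. Discard $A_0$ and
renumber. For nonempty finite $F,G\subseteq\omega$, the sets $A_F:=\bigcap_{m\in
F}A_m$ then satisfy
\[
A_F\subseteq A_G\iff G\subseteq F .
\]
In particular, every $A_F$ properly includes $K$.

Let $\mathcal E$ be the family of finite subsets of $\omega$ whose two largest
elements are $2k$ and $2k+1$ for some $k$. Consider the minor
$\M:=\{A_F\setminus K\;;\;F\in\mathcal E\}$. The family $\mathcal E$ is closed
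under binary unions, and its infinite subfamilies have infinite unions. So
$\M^\cap=\M\cup\{\emptyset\}$. The rank of $A_F\setminus K$ in $\M^\cap$ is
$\#F-2$, because all but the two largest elements of $F$ can be removed one at a
time within $\mathcal E$. Thus a graded linearization of $\M$ would give
$F_0\subseteq F_1\subseteq\cdots$ in $\mathcal E$ with $\#F_i=i+2$. But within
$\mathcal E$, adding a single element cannot raise the maximum. So all $F_i$
would have the same maximum, which is impossible.
\end{proof}

\begin{corollary}
Every \textsc{bess} has a graded linearization. A \textsc{wqo} $\X$ is an
$\omega^2$-\textsc{wqo}, if and only if every minor of $\upsets{\X}$ has a
graded linearization.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:graded} with Proposition~\ref{prop:marcone}, using
$\L^\cap\subseteq\upsets{\qo{\L}}$ and $\upsets{\X}^\cap=\upsets{\X}$.
\end{proof}

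\subsection{Set systems without infinite antichains}
By Theorem~\ref{thm:wqo}, a set system is linearizable if its \emph{points} are
well quasi-ordered. Finally, we contrast this with the assumption that its
\emph{members} are well quasi-ordered by $\supseteq$, that is, that it is an
\textsc{fess} with \textsc{nia}.

\begin{theorem}\label{thm:nia}
\begin{enumerate}
\item\label{n1} An \textsc{fess} $\L$ with \textsc{nia} is linearizable if
 $\dim\L^\cap<\omega\cdot2$.
\item\label{n2} For every countable ordinal $\alpha$, there is an \textsc{fess}
 $\L$ with \textsc{nia} such that $\dim\L\ge\alpha$, but every linearization of
 $\L$ has order type less than $\omega\cdot2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\eqref{n1} A finite height is always attained. Let $\hgt\L^\cap=\omega+n$. There
is a chain of length $n$ from some member $A$ of rank $\omega$ to $\emptyset$.
Infinitely many members of $\L$ include $A$, since otherwise $\rk A$ would be
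finite. They contain no infinite antichain and no infinite strictly ascending
sequence. By Ramsey's theorem, they contain an infinite strictly descending
sequence. We put it in front of the chain.

\eqref{n2} We modify Example~\ref{ex:L1}. Take a countably infinite well-founded
tree of rank at least $\alpha$, and identify its nodes with the elements of
$\omega$. Let $P_n$ be the finite set consisting of the node $n$ and its
ancestors, and $\mathcal P:=\{P_n\;;\;n\in\omega\}$. Then $\mathcal
P^\cap=\mathcal P\cup\{\emptyset\}$ is Noetherian and has height at least
$\alpha+1$. Put
\[
\L:=\{P_n\cup[j,\infty)\;;\;n,j\in\omega\}.
\]

Consider any infinite sequence $L_k=P_{n_k}\cup[j_k,\infty)$ in $\L$. By
Lemma~\ref{lem:noeth}~\eqref{conv}, we can pass to a subsequence in which $j_k$
is nondecreasing, and each point belongs to all or to only finitely many terms
$P_{n_k}$. For large $k$, every point of $P_{n_k}$ less than $j_0$ then belongs
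to $P_{n_0}$, so $L_0\supseteq L_k$. Hence $(\L,\supseteq)$ is a \textsc{wqo},
and $\L$ has \textsc{nia}. It is an \textsc{fess}, because the hypotheses of a
bad learning sequence satisfy $L_i\not\supseteq L_k$ for $i<k$. Since $\mathcal
P^\cap\subseteq\L^\cap$, Lemma~\ref{lem:dim} gives $\dim\L\ge\alpha$.

An intersection of sets $P_n\cup[j,\infty)$ is cofinite if the numbers $j$ are
bounded. Otherwise we can select a sequence as above with $j_k\to\infty$. Each
point of the intersection then belongs to almost all $P_{n_k}$, and so to the
finite set $P_{n_0}$. Thus a linearization of $\L$ consists of cofinite sets,
ordered by $\supseteq$ in type at most $\omega$, followed by finitely many
finite sets.
\end{proof}

For $\alpha\ge\omega\cdot2$, the lattice $(\L^\cap,\supseteq)$ of this example
shows that ``meet'' cannot be replaced by ``join'' in
Corollary~\ref{cor:lattice}~\eqref{c1}. The example also shows why minors have
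to be taken from $\L^\cap$. The system $\L$ is not linearizable, although no
trace of $\L$ itself includes a copy of $\Fan$, because traces inherit
\textsc{nia}.

\appendix
\section{The order type of a set system and of its intersections}

\begin{definition}[\cite{Akama1}\cite{Akama2}]\label{def:dim}
A \emph{bad learning sequence} of $\L$ is a finite or infinite sequence
$\langle\langle t_0,L_1\rangle,\langle t_1,L_2\rangle,\ldots\rangle$ such that
$\{t_0,\ldots,t_{i-1}\}\subseteq L_i\in\L$ for every $L_i$ that occurs, and
$t_i\notin L_i$ whenever both occur. We call the $t_i$ its \emph{data} and the
$L_i$ its \emph{hypotheses}. The system $\L$ is an \textsc{fess}, if all its bad
learning sequences are finite. For such a sequence $\sigma$, let $|\sigma|$ be
the supremum of $|\tau|+1$ over the bad learning sequences $\tau$ that extend
$\sigma$ by one pair. Then $\dim\L:=|\langle\,\rangle|$.
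\end{definition}

Clearly $\M\subseteq\L$ implies $\dim\M\le\dim\L$, and the presence of the
member $\emptyset$ does not affect the order type.

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Suppose $A_1\subsetneq A_2\subsetneq\cdots$ are nonempty members of $\L^\cap$.
Choose $t_0\in A_1$, and for $i\ge1$ choose $t_i\in A_{i+1}\setminus A_i$ and
$L_i\in\L$ with $A_i\subseteq L_i\not\ni t_i$. This is an infinite bad learning
sequence of $\L$.

Conversely, let $\L^\cap$ be Noetherian. To a finite bad learning sequence of
$\L^\cap$, assign the least member of $\L^\cap$ that contains its data. This set
strictly increases when the sequence is extended. So $\L^\cap$ and $\L$ are
\textsc{fess}s, and $\dim\L\le\dim\L^\cap\le\hgt\L^\cap$.

(1) Let $\emptyset\in\A\subseteq\L^\cap$. A bad learning sequence $\sigma$ of
$\A$ with last hypothesis $A$ can be extended by $\langle t,B\rangle$, whenever
$A\subsetneq B\in\A$ and $t\in B\setminus A$. By induction, $|\sigma|$ is at
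least the rank of $A$ in $\A$. Every nonempty member can be a first hypothesis,
so $\dim\A\ge\hgt\A$. Now take $\A=\L^\cap$.

(2) The argument for (1), with $\A=\C\cup\{\emptyset\}$, gives the lower bound.
The upper bound holds because the hypotheses of a bad learning sequence of $\C$
are nonempty and strictly increase.

(3) We prove the following by induction on $\xi$. If $A\in\L^\cap$ is nonempty
and $\xi<\rk A$, then there is $L\in\L$ including $A$, such that
$|\sigma|\ge\xi$ for every bad learning sequence $\sigma$ of $\L$ with data in
$A$ and last hypothesis $L$.

Choose $B\supsetneq A$ of rank $\xi$, a point $t\in B\setminus A$, and $L\in\L$
with $A\subseteq L\not\ni t$. For each $\eta<\xi$, the induction hypothesis for
$B$ and $\eta$ gives $L'\supseteq B$ such that the extension $\tau$ of $\sigma$
by $\langle t,L'\rangle$ satisfies $|\tau|\ge\eta$. Hence $|\sigma|\ge\xi$.

Applying this to sequences of length one, we get $\dim\L\ge\rk A$ for every
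nonempty $A\in\L^\cap$. Therefore $\hgt\L^\cap\le\dim\L+1$.
\end{proof}

\end{document}
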